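\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\oap}{\texttt{OAP}}
\newcommand{\oca}{\texttt{OCA}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$\smallskip}

\title{Static Pricing for Online Assignment and Combinatorial Auctions
with Bounded Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller holds several items, each in an arbitrary number of copies, and wants to maximize the welfare of buyers who arrive in adversarial order. For each item she knows only a range of values, whose endpoints differ by a factor of at most $\theta$. Sun, Nekouyan Jazi, Tan and Boutaba studied static prices for unit-demand buyers in this model and left combinatorial auctions open. We show that one random static price per item is $\beta(\theta)$-competitive for monotone subadditive buyers with values in these ranges, where
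\[
\beta(\theta)=1+\lfloor\log_2\theta\rfloor+\theta/2^{\lfloor\log_2\theta\rfloor}\le 2+\log_2\theta .
\]
For every $\theta>1$ this ratio is exact as the number of items grows. No static item pricing does better at any common supply level, and with unit supply no universally truthful online mechanism does better.

For large $\theta$ our algorithm also improves on theirs for unit-demand buyers. Their stated guarantee of $\ln\theta+O(1)$ fails when items may have several copies and different ranges: we show that the ratio of their algorithm is $\Omega((\ln\theta)^{3/2}/\sqrt{\ln\ln\theta})$. Finally, for submodular buyers and unit supply we obtain static prices with ratio $\ln\theta+O(\sqrt{\ln\theta})$, whose leading term is optimal among all online algorithms.
\end{abstract}

\section{Introduction}

Posting prices is the simplest way to sell a limited inventory to buyers who arrive over time. In the adversarial model the seller has no distribution over the buyers. She knows that the value of item $k$ lies in a range $[L_k,U_k]$, and her welfare guarantee is expressed in terms of the fluctuation ratio $\theta=\max_k U_k/L_k$. The classical algorithms raise the price of an item as its stock falls~\cite{zhou,ma}, and so charge different buyers different amounts for the same good. A \emph{static} pricing algorithm avoids this. It draws one price per item at the start and never changes it.

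Sun, Nekouyan Jazi, Tan and Boutaba~\cite{sun} proved that, for a single item, a static price attains the optimal ratio $1+\ln\theta$ with any number of copies. They also considered the \emph{online assignment problem} (\oap), which has many items and unit-demand buyers. The best ratio of an online algorithm for \oap{} is~\cite{ma}
\begin{equation}\label{eq:alpha}
\alpha=\alpha(\theta)=\frac{e^\omega}{e^\omega-1},\qquad\text{where $\omega\in(0,1]$ solves }\ \alpha(1-\omega)=\ln\theta,
\end{equation}
and $\alpha=\ln\theta+O(1)$. Theorem~2 of~\cite{sun} states that static prices attain $\alpha$ for all supplies. The first open problem of that paper is static pricing for the \emph{online combinatorial auction problem} (\oca), in which buyers purchase bundles.

The analysis for unit-demand buyers descends from that of Ranking. It needs a buyer's best alternative to an item to be independent of the price of that item. This property is unavailable for bundles, and we will see that it already breaks down when an item has two copies. We therefore ask:
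\begin{center}
\textit{What can one fixed price per item guarantee when supplies are arbitrary and buyers want bundles,\\ and can more elaborate pricing guarantee more?}
\end{center}
We determine the exact guarantee for subadditive buyers. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\caption{Competitive ratios under Assumption~\ref{ass}, with $C$ copies of each item. Lower bounds allow the number of items to grow. Theorem~\ref{thm:lb} needs $\theta>1$. Theorem~\ref{thm:ub} also allows unequal supplies. In the second row the ratio $\alpha$ was stated in~\cite{sun}; see Theorem~\ref{thm:oap}.}
\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Buyers & Supply & Lower bound & Static pricing\\ \hline\hline
Unit-demand & $C=1$ & $\alpha$, all algorithms \cite{ma} & $\alpha$ \cite{ma,jiang}\\
 & any $C$ & $\alpha$, all algorithms \cite{ma} & $\beta$ (\textbf{Theorem~\ref{thm:ub}})\\ \hline
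Submodular & $C=1$ & $\alpha$, all algorithms \cite{ma} & $(1+\sqrt{\ln 4\theta})^2$ (\textbf{Theorem~\ref{thm:sm}})\\ \hline
Subadditive & $C=1$ & $\beta$, all posted pricing (\textbf{Theorem~\ref{thm:lb}}) & $\beta$ (\textbf{Theorem~\ref{thm:ub}})\\
 & any $C$ & $\beta$, static pricing (\textbf{Theorem~\ref{thm:lb}}) & $\beta$ (\textbf{Theorem~\ref{thm:ub}})\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
All results concern social welfare and monotone valuations that are bounded in the sense of Assumption~\ref{ass}. For unit-demand buyers this is the assumption made in~\cite{sun}.

\smallskip\noindent\textbf{Static pricing algorithms and matching bounds.}
We give a static pricing algorithm that is $\beta(\theta)$-competitive for subadditive buyers and arbitrary supplies, even if the arrival order is chosen after the prices are revealed (Theorem~\ref{thm:ub}). For every $\theta>1$ we prove a matching lower bound (Theorem~\ref{thm:lb}). With unit supply it covers prices that are dynamic, personalized and attached to bundles, and hence all universally truthful online mechanisms. For submodular buyers and unit supply we reduce the leading term from $\log_2\theta$ to the optimal $\ln\theta$ (Theorem~\ref{thm:sm}).

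\smallskip\noindent\textbf{Insights.}
With subadditive buyers and unit supply, price discrimination does not improve the worst-case ratio. With large supply, dynamic prices approach $\alpha$ (Lemma~\ref{lem:dyn}), so forgoing them costs exactly the factor $\beta/\alpha$ when $\theta>1$. This factor tends to $1/\ln2\approx1.44$.

Multiple copies also matter for unit-demand buyers. We give an instance with two items and two buyers that contradicts Theorem~2 of~\cite{sun}, and we extend it to show that the ratio of that algorithm is $\Omega(\alpha^{3/2}/\sqrt{\ln\alpha})$ (Theorem~\ref{thm:oap}). These instances use items with different ranges. Theorem~\ref{thm:ub} restores a logarithmic guarantee for \oap. We do not know whether some other static pricing attains $\alpha$ for \oap{} with arbitrary supplies.

\smallskip\noindent\textbf{Techniques.}
The upper bound never compares a run with the same run minus one item. It considers separate runs at doubling prices and splits each optimal bundle according to the first run in which each item fails to sell out. The lower bound uses buyers who want one of two random sets of items. Under any bundle prices, the utility obtainable from a random set is concentrated, so a small bonus steers the buyer to the set that later buyers need.

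\subsection{Related Work}

\noindent\textbf{Online selection and assignment.}
The closest work is~\cite{sun}. For \oap, the ratio $\alpha$ is attained by dynamic prices when supply is large~\cite{ma}, and by Ranking-type algorithms when supply is one~\cite{ma,jiang}. For $\theta=1$, Albers and Schubert~\cite{albers} show that one random rank per item gives $e/(e-1)$ for all supplies. Our counterexample affects none of these results, nor the single-item theorem of~\cite{sun}. Later work on a single item treats production costs~\cite{jazi} and risk sensitivity~\cite{risk}.

\smallskip\noindent\textbf{Online combinatorial auctions.}
Exponentially increasing prices for large supply go back to Bartal, Gonen and Nisan~\cite{bgn}. Lemma~\ref{lem:dyn} is that standard argument, applied to the price curve used for \oap{} in~\cite{sun}. When the buyers' distributions are known, static prices lose a factor $2$ for XOS buyers~\cite{fgl} and $O(\log\log K)$ for subadditive buyers and $K$ items~\cite{dkl}. Rubinstein and Singla~\cite{rs} obtain guarantees for XOS buyers from samples or from random arrival order. We have no distributions, samples or random order.

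\smallskip\noindent\textbf{Ideas that we build on.}
Drawing a single price from a doubling scale is a familiar device; see Balcan, Blum and Mansour~\cite{bbm}. The split of welfare into utility and revenue follows~\cite{fgl,eden}. Assadi, Kesselheim and Singla~\cite{aks} partition an optimal bundle according to the outcomes of several fixed-price auctions and recombine the parts by subadditivity. The proof of Theorem~\ref{thm:ub} applies this idea to a non-adaptive sequence of prices. The nested halving in Theorem~\ref{thm:lb} resembles the classical lower bounds for call control~\cite{abfr}. The critical prices in Theorem~\ref{thm:sm} come from the analysis of Ranking~\cite{djk}, and also appear in~\cite{rs}.

\section{Online Combinatorial Auction Problem}

A seller has $K$ items and $C_k$ copies of item $k$. Buyers $n=1,\dots,N$ arrive one at a time. Buyer $n$ has a private valuation $v_n:2^{[K]}\to\mathbb{R}_{\ge0}$ with $v_n(\emptyset)=0$. It is monotone and \emph{subadditive}: $v_n(S\cup T)\le v_n(S)+v_n(T)$. For a vector $z$ we write $z(S)=\sum_{k\in S}z_k$. Facing item prices $p$, the buyer takes a bundle $T_n$ that maximizes $v_n(T)-p(T)$ among the bundles of items in stock. We denote her utility by $u_n$. The welfare $\alg=\sum_n v_n(T_n)$ equals total utility plus revenue.

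The offline optimum $\opt$ is the maximum of $\sum_n v_n(S_n)$ over allocations in which each item $k$ lies in at most $C_k$ bundles. An algorithm is $c$-competitive if $\opt\le c\,\ex[\alg]$ on every instance. The valuations are fixed before the algorithm draws its random bits.

The seller knows numbers $0<L_k\le U_k$, and $\theta=\max_kU_k/L_k$. Call a bundle $T$ \emph{supported} for buyer $n$ if $v_n(R)\ge L(R)$ for all $R\subseteq T$.

\begin{ass}\label{ass}
For every buyer $n$, (i) $v_n(\{k\})\le U_k$ for all $k$, and (ii) every bundle $S$ contains a supported bundle $T$ with $v_n(T)=v_n(S)$.
\end{ass}

In words, once the useless items of a bundle are discarded, the rest are worth at least $L_k$ each. The assumption holds in the following standard cases.
\begin{itemize}
\item Unit-demand buyers with values in $\{0\}\cup[L_k,U_k]$. This is \oap.
\item XOS buyers, whose valuation is a maximum of additive \emph{clauses}, with clause weights in $\{0\}\cup[L_k,U_k]$. Let $T$ be the items of $S$ with positive weight in a maximizing clause.
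\item Submodular buyers with marginal values in $\{0\}\cup[L_k,U_k]$. Let $T$ be a minimal subset of $S$ with the same value.
\item Subadditive buyers who care only about a set $Q$, with $L(S)\le v_n(S)\le U(S)$ for $S\subseteq Q$. Let $T=S\cap Q$.
\end{itemize}
Throughout, $(S_n)_{n\in[N]}$ is an optimal allocation in which every $S_n$ is supported for buyer $n$. One exists by (ii). By (i) and subadditivity,
\begin{equation}\label{eq:top}
v_n(R)\le\theta L(R)\qquad\text{for every bundle }R.
\end{equation}

\subsection{Dynamic Pricing for Online Combinatorial Auctions}

As a benchmark, we first record what dynamic prices achieve with large supply. With $\alpha$ and $\omega$ as in~\eqref{eq:alpha}, define
\begin{equation}\label{eq:psi}
\psi(x)=\begin{cases}(1-1/\alpha)\,e^{x}, & x\in[0,\omega),\\ \theta\,e^{\alpha(x-1)}, & x\in[\omega,1].\end{cases}
\end{equation}
This function is continuous and increasing, with $\psi(\omega)=1$ and $\psi(1)=\theta$.

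\begin{lem}\label{lem:dyn}
Under Assumption~\ref{ass}, pricing item $k$ at $L_k\psi(y/C_k)$ when $y$ of its copies have been sold is $\alpha e^{\alpha/C}$-competitive for subadditive buyers, where $C=\min_kC_k$.
\end{lem}

The proof is in Appendix~\ref{app:dyn}. The bound tends to the optimal $\alpha$ as $C\to\infty$, but it exceeds $\theta$ when $C=1$. The static guarantee below does not depend on the supply.

\subsection{Static Pricing for Online Combinatorial Auctions}

Write $\theta=r2^J$ with $J=\lfloor\log_2\theta\rfloor$ and $r\in[1,2)$, and let
\[
\beta=\beta(\theta)=J+1+r,\qquad s_j=r2^{j-1}\quad(j=0,\dots,J+1).
\]
The function $\beta$ interpolates $2+\log_2\theta$ linearly between powers of two. It is therefore continuous and at most $2+\log_2\theta$. Algorithm~\ref{alg} scales all the lower bounds $L_k$ by one random multiplier.

\begin{algorithm}[h]
\caption{Static Pricing for Online Combinatorial Auctions}\label{alg}
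\begin{algorithmic}[1]
\State draw $s$: take $1/2$ with probability $r/\beta$, and each of $s_0,\dots,s_J$ with probability $1/\beta$;
\State set $p_k=sL_k$ for every item $k$;
\For{$n=1,\dots,N$}
\State buyer $n$ purchases a bundle in stock that maximizes $v_n(T)-p(T)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is $\beta(\theta)$-competitive for subadditive buyers, for every $\theta\ge1$ and all supplies. This holds even if the arrival order and the tie-breaking depend on the prices drawn.
\end{thm}

\paragraph{Proof of Theorem~\ref{thm:ub}.}
For each multiplier $s$, consider the run with prices $sL_k$, with its own order and tie-breaking. Let $W(s)$ be its welfare, $u_n(s)$ the utility of buyer $n$, and $X(s)$ the set of items that are sold out at the end. Define
\[
g_n(s)=u_n(s)+s\,L\bigl(S_n\cap X(s)\bigr).
\]
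An item $k\in X(s)$ earns $sL_kC_k$ and lies in at most $C_k$ of the bundles $S_n$. Hence $W(s)\ge\sum_ng_n(s)$. Since $\beta\,\ex[\alg]=rW(1/2)+\sum_{j=0}^JW(s_j)$, it suffices to prove, for each buyer $n$,
\begin{equation}\label{eq:goal}
v_n(S_n)\le r\,g_n(1/2)+\sum_{j=0}^Jg_n(s_j).
\end{equation}
Items outside $X(s)$ are in stock throughout the run, so
\begin{equation}\label{eq:dev}
v_n(R)\le u_n(s)+sL(R)\qquad\text{whenever }R\cap X(s)=\emptyset .
\end{equation}

Partition $S_n$ into $R_0,\dots,R_{J+1}$ as follows. Put item $k$ in $R_j$ if $j\le J$ is the smallest index with $k\notin X(s_j)$, and in $R_{J+1}$ if there is no such index. Apply~\eqref{eq:dev} to $R_0,\dots,R_J$. Apply~\eqref{eq:top} to $R_{J+1}$, noting that $s_{J+1}=\theta$. By subadditivity,
\[
v_n(S_n)\le\sum_{j=0}^{J}u_n(s_j)+\sum_{j=0}^{J+1}s_jL(R_j).
\]
The multipliers double, so $s_j=s_0+\sum_{i=0}^{j-1}s_i$. Moreover $R_j\subseteq X(s_i)$ for all $i<j$. Therefore
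\[
\sum_{j=0}^{J+1}s_jL(R_j)= s_0L(S_n)+\sum_{i=0}^Js_i\sum_{j>i}L(R_j)\le s_0L(S_n)+\sum_{i=0}^Js_iL\bigl(S_n\cap X(s_i)\bigr).
\]
As $s_0=r/2$, we obtain
\begin{equation}\label{eq:chain}
v_n(S_n)\le \frac r2L(S_n)+\sum_{j=0}^Jg_n(s_j).
\end{equation}

It remains to pay for the first term. Let $R=S_n\setminus X(1/2)$. Because $S_n$ is supported, \eqref{eq:dev} gives $u_n(1/2)\ge v_n(R)-L(R)/2\ge L(R)/2$. Thus $g_n(1/2)\ge L(S_n)/2$, and~\eqref{eq:chain} implies~\eqref{eq:goal}.
\done

The theorem also covers buyers who want several copies of an item. Regard the copies as distinct items, and require subadditivity and Assumption~\ref{ass} for sets of copies. Algorithm~\ref{alg} still gives all copies of an item the same price.

\subsection{Lower Bound for Online Combinatorial Auctions}

We prove the lower bound for a much larger class than static item prices. Before buyer $n$ arrives, a \emph{bundle pricing algorithm} posts a price $P_n(T)\in\mathbb{R}\cup\{\infty\}$ for each bundle $T$ in stock, at least one of them finite. These prices may depend on random bits and on the full valuations of all earlier buyers. The buyer receives a bundle that maximizes $v_n(T)-P_n(T)$. Ties may be broken by any rule that does not depend on later buyers.

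This class contains every \emph{universally truthful online mechanism}. Such a mechanism fixes each buyer's bundle and payment on her arrival, and is truthful for every outcome of its random bits. The containment is the taxation principle. Fix the bits and the earlier reports. Two reports that receive the same bundle $T$ must pay the same amount, which we call $P_n(T)$. Set $P_n(T)=\infty$ if no report receives $T$. Truthfulness then says that the buyer receives a maximizing bundle.

\begin{thm}\label{thm:lb}
Let $\theta>1$ and $\varepsilon>0$. For all sufficiently large $K$, the following hold for $K$ items with range $[1,\theta]$, even if every buyer is XOS with at most two clauses and weights in $\{0\}\cup[1,\theta]$.
\begin{enumerate}
\item[(a)] With unit supply, no bundle pricing algorithm is $(\beta(\theta)-\varepsilon)$-competitive.
\item[(b)] With any number $C$ of copies of each item, no distribution over static item prices is $(\beta(\theta)-\varepsilon)$-competitive. Here identical buyers who face the same prices and the same set of items in stock break ties in the same way.
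\end{enumerate}
\end{thm}

We construct a random instance with $\log_2\theta+O(1)$ buyers whose values double while the sets they want halve. The optimum serves them all, whereas posted prices obtain about the value of one.

\paragraph{Proof of Theorem~\ref{thm:lb}.}
Fix $\delta>0$ such that $\theta'=\theta/(1+\delta)\ge1$, and let $m=\lceil\log_2\theta'\rceil$. For $i=-1,0,\dots,m$, put
\[
a_i=\min\{2^i,\theta'\},\qquad b_i=(1+\delta)a_i .
\]
For $i\ge0$ we have $1\le a_i<b_i\le\theta$, and $\rho_i:=a_{i-1}/a_i$ lies in $[1/2,1]$.

Let $B_{-1}=[K]$. For $i=0,\dots,m$, form $B_i$ by keeping each item of $B_{i-1}$ independently with probability $\rho_i$, and let $A_i=B_{i-1}\setminus B_i$. Buyers $0,\dots,m+1$ arrive in this order, with valuations
\[
v_i(S)=\max\{a_i|S\cap A_i|,\ b_i|S\cap B_i|\}\quad(0\le i\le m),\qquad v_{m+1}(S)=b_m|S\cap B_m|.
\]

\emph{The offline optimum.} Give $A_i$ to buyer $i$ and $B_m$ to buyer $m+1$. Since $\ex|B_i|=K/(2a_i)$,
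\begin{equation}\label{eq:optlb}
\ex[\opt]\ge\frac K2\Bigl[\sum_{i=0}^m\Bigl(\frac{a_i}{a_{i-1}}-1\Bigr)+1\Bigr]=\frac K2\,\beta(\theta').
\end{equation}
For the equality, write $\theta'=r'2^{J'}$ with $r'\in[1,2)$. The terms $i=0,\dots,J'$ each equal $1$. If $r'>1$, there is one more term, equal to $r'-1$.

\emph{Purchases from $A_i$ are negligible.} Fix the random bits of the algorithm. For $i\le m$, condition on everything that happens before buyer $i$ arrives. This fixes $B_{i-1}$ and the prices $P_i$, but not the split of $B_{i-1}$ into $A_i$ and $B_i$. Define
\[
G(Q)=\max_T\{b_i|T\cap Q|-P_i(T)\},\qquad D=G(A_i)-G(B_i).
\]
The function $G$ is monotone. The sets $A_i$ and $B_i$ each contain the items of $B_{i-1}$ independently, with probabilities $1-\rho_i$ and $\rho_i\ge1-\rho_i$ respectively. Hence $\ex[D]\le0$. Moving one item between $A_i$ and $B_i$ changes $D$ by at most $2\theta$. By the Efron--Stein inequality, a function of at most $K$ independent variables, each of which can change it by at most $c$, has variance at most $Kc^2/4$ \cite[Corollary~3.2]{blm}. So
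\[
\ex[D^+]\le\ex\bigl|D-\ex D\bigr|\le\theta\sqrt K .
\]
Suppose that the purchased bundle has value $v_i(T_i)=a_i|T_i\cap A_i|$. The buyer's utility is at least $G(B_i)$, and therefore
\[
G(A_i)\ge b_i|T_i\cap A_i|-P_i(T_i)=(1+\delta)v_i(T_i)-P_i(T_i)\ge G(B_i)+\delta v_i(T_i).
\]
Thus $v_i(T_i)\le D/\delta$ in this case. Otherwise $v_i(T_i)=b_i|T_i\cap B_i|$. Combining the two cases,
\begin{equation}\label{eq:Apart}
\ex[v_i(T_i)]\le\ex\bigl[b_i|T_i\cap B_i|\bigr]+\theta\sqrt K/\delta .
\end{equation}

\emph{Purchases from $B_i$ telescope.} Let $Y_i$ be the number of items of $B_i$ that are unsold after buyer $i$, with $Y_{-1}=K$. Then $|T_i\cap B_i|+Y_i$ counts the items of $B_i$ that are unsold before buyer $i$. Its conditional expectation is $\rho_iY_{i-1}$. Since $b_i\rho_i=b_{i-1}$,
\[
\ex\bigl[b_i|T_i\cap B_i|\bigr]=\ex[b_{i-1}Y_{i-1}]-\ex[b_iY_i].
\]
The last buyer obtains at most $b_mY_m$. Summing~\eqref{eq:Apart} over $i$ gives
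\begin{equation}\label{eq:algub}
\ex[\alg]\le(1+\delta)K/2+(m+1)\theta\sqrt K/\delta .
\end{equation}
This holds for every outcome of the algorithm's bits. By~\eqref{eq:optlb} and~\eqref{eq:algub}, a $c$-competitive algorithm satisfies
\[
c\ge\frac{\beta(\theta/(1+\delta))}{1+\delta+2(m+1)\theta/(\delta\sqrt K)} .
\]
Since $\beta$ is continuous, taking $\delta$ small and then $K$ large proves (a).

For (b), replace each buyer by $C$ consecutive identical buyers. By induction, every item has either $C$ copies or none when a batch begins, and all buyers of the batch see the same items and choose the same bundle. For each price vector, the welfare is thus exactly $C$ times that of the unit-supply run. The optimum is at least $C$ times the unit-supply optimum, so (b) follows from (a).
\done

\section{Online Assignment Problem}

We now return to unit-demand buyers. Theorem~\ref{thm:ub} gives static prices with ratio at most $2+\log_2\theta$ for \oap{} with arbitrary supplies. This section shows that, for large $\theta$, this improves on the algorithm of~\cite{sun} by an unbounded factor.

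When all items have $U_k/L_k=\theta$, that algorithm posts $p_k=L_k\psi(x_k)$. Here $\psi$ is given by~\eqref{eq:psi}, and the $x_k$ are independent and uniform on $[0,1]$. In particular,
\begin{equation}\label{eq:marg}
p_k\ge\Bigl(1-\frac1\alpha\Bigr)L_k,\qquad \Pr[p_k\le L_k]=\omega,\qquad \Pr[p_k\ge y]=\frac{\ln(U_k/y)}{\alpha}\quad\text{for }y\in[L_k,U_k].
\end{equation}
Theorem~2 of~\cite{sun} (arXiv version of October 2024) states that these prices are $\alpha$-competitive.

\smallskip\noindent\textbf{An instance with two items and two buyers.}
Choose $\theta$ so that $\alpha=10$. Then $\omega=\ln(10/9)<0.106$ and $\theta\approx7680$. Item $0$ has two copies and range $[1,\theta]$. Item $1$ has one copy and range $[0.11/\theta,\,0.11]$. Both buyers value item $0$ at $1$, so $\opt=2$. The first buyer values item $1$ at $0.01$, and the second values it at $0.11$. Let $E$ be the event $p_1\ge0.01$. It is independent of $p_0$, and $\Pr[E]=(\ln11)/10<0.24$.

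Item $0$ sells only if $p_0\le1$. Outside $E$, at most one of its copies sells. Indeed, if the first buyer takes it, then item $1$ remains and offers the second buyer a utility above $0.1\ge1-p_0$. Also, item $1$ reaches the second buyer only if $p_0\le1$ or $E$ occurs. Hence
\[
\ex[\alg]\le\omega(1+\Pr[E])+0.01+0.11(\omega+\Pr[E])<0.18 .
\]
The ratio exceeds $11$, although $\alpha=10$.

The proof in~\cite{sun} conditions on the \emph{shadow utilities}, which are what the buyers would obtain if each in turn were barred from item $k$. It then integrates over $x_k$ as if $x_k$ were still uniform. However, earlier buyers may purchase other copies of $k$, so the shadow utilities depend on $x_k$. In the instance above, outside $E$, the second buyer's shadow utility for item $0$ is $0$ when $p_0>1$ and exceeds $0.1$ when $p_0<0.99$.

A single early purchase can in fact divert a long chain of later buyers. This gives the following bound, proved in Appendix~\ref{app:oap}.

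\begin{thm}\label{thm:oap}
Suppose $\alpha=\alpha(\theta)\ge49$. There is an instance of the online assignment problem, with item-dependent ranges that all satisfy $U_k/L_k=\theta$ and with one item in several copies, on which the static pricing algorithm of~\cite{sun} has
\[
\frac{\opt}{\ex[\alg]}\ge\frac\alpha7\Bigl\lfloor\sqrt{\alpha/\ln(2\alpha)}\Bigr\rfloor=\Omega\Bigl(\frac{(\ln\theta)^{3/2}}{\sqrt{\ln\ln\theta}}\Bigr).
\]
\end{thm}

\section{Online Combinatorial Auctions with Submodular Buyers}

A valuation is submodular if the marginal value $v(T\cup\{k\})-v(T)$ does not increase as $T$ grows. Such valuations lie between unit-demand and XOS. With unit supply, the best static ratio has leading term $\ln\theta$ for unit-demand buyers~\cite{ma,jiang}, and $\log_2\theta$ for XOS buyers by Theorems~\ref{thm:ub} and~\ref{thm:lb}. We show that submodular buyers fall on the unit-demand side.

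Let $t=\sqrt{\ln(4\theta)}$. For each item independently, post $p_k=\xi_kL_k$. The multiplier $\xi_k$ has density
\begin{equation}\label{eq:dens}
\frac{2}{t(t+1)\,\xi}\ \text{ on }[1/2,1),\qquad\frac{1}{t(t+1)\,\xi}\ \text{ on }[1,\theta],
\end{equation}
and equals $2\theta$ with the remaining probability $1/(t+1)$. In the last case the item is too expensive for every buyer.

\begin{thm}\label{thm:sm}
Suppose that every item has one copy, and that the buyers are submodular and satisfy Assumption~\ref{ass}. For $\theta\ge6$, the independent static prices above have competitive ratio at most
\[
\bigl(1+\sqrt{\ln(4\theta)}\bigr)^2=\ln\theta+O(\sqrt{\ln\theta}).
\]
For $\theta<6$, Algorithm~\ref{alg} has ratio at most $(1+\sqrt{\ln(4\theta)})^2$.
\end{thm}

The proof is in Appendix~\ref{app:sm}. With unit supply, each item has a critical price, determined by the other prices, below which it sells. Revenue pays for these critical prices. An unsold item has marginal value at most its critical price, so submodularity lets welfare pay for the rest of its optimal value. The atom at $2\theta$ ensures that every item is unsold often enough for this second charge.

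The leading term is optimal, since no online algorithm beats $1+\ln\theta$ even for one item~\cite[Lemma~2]{sun}. The gain over Theorem~\ref{thm:ub} is asymptotic and appears only for very large $\theta$. Unlike Theorem~\ref{thm:ub}, the analysis needs an arrival order that is fixed before the prices are drawn.

\section{Conclusions and Future Directions}

For bounded subadditive valuations and $\theta>1$, the competitive ratio of static item pricing is exactly $\beta(\theta)$ at every common supply level. With unit supply, no universally truthful online mechanism improves on it. The same algorithm gives a logarithmic guarantee for online assignment with arbitrary supplies, which the earlier static prices do not provide.

Three questions remain open. (i) What is the best static ratio for \oap{} with arbitrary supplies? It lies between $\alpha$ and $\beta$. (ii) Can the term $\sqrt{\ln\theta}$ in Theorem~\ref{thm:sm} be removed? (iii) How does the best ratio of dynamic pricing for subadditive buyers move from $\beta$ to $\alpha$ as the supply grows?

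\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}

Let $\Psi(x)=\int_0^x\psi$. Integrating the two pieces of~\eqref{eq:psi} gives
\begin{equation}\label{eq:Psi}
\Psi(x)=\frac{\psi(x)}{\alpha}-\Bigl(1-\frac1\alpha\Bigr)\bigl(1-\psi(x)\bigr)^+ .
\end{equation}
Let $y_k$ be the final number of sold copies of item $k$, and let $\pi_k=L_k\psi(y_k/C_k)$. When buyer $n$ arrives, each item in stock costs at most $\pi_k$, and each sold-out item has $\pi_k=\theta L_k$. Split any bundle $R$ into these two kinds of items. Subadditivity and~\eqref{eq:top} then give $u_n\ge v_n(R)-\pi(R)$.

Use this inequality with weight $1/\alpha$ for $R=S_n$, and with weight $1-1/\alpha$ for $R=\{k\in S_n:\pi_k<L_k\}$. Since $S_n$ is supported, \eqref{eq:Psi} yields
\[
u_n\ge\frac{v_n(S_n)-\pi(S_n)}{\alpha}+\Bigl(1-\frac1\alpha\Bigr)\sum_{k\in S_n}(L_k-\pi_k)^+=\frac{v_n(S_n)}{\alpha}-\sum_{k\in S_n}L_k\Psi(y_k/C_k).
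\]
Summing over the buyers, $\opt/\alpha\le\sum_nu_n+\sum_kC_kL_k\Psi(y_k/C_k)$. The function $\ln\psi$ is $\alpha$-Lipschitz, so the revenue from item $k$ is
\[
L_k\sum_{y=0}^{y_k-1}\psi(y/C_k)\ge e^{-\alpha/C}\,C_kL_k\Psi(y_k/C_k).
\]
Utilities are non-negative, and therefore $\opt\le\alpha e^{\alpha/C}\alg$.
\done

\section{Proof of Theorem~\ref{thm:oap}}\label{app:oap}

Let $C=\lfloor\sqrt{\alpha/\ln(2\alpha)}\rfloor$, $w=2/\alpha$ and $\eta=1/\alpha^2$. Item $0$ has $C$ copies and range $[1,\theta]$. Items $1,\dots,C-1$ have one copy each and range $[w/\theta,w]$. Buyers $n=0,\dots,C-1$ arrive in this order. Buyer $n$ values item $0$ at $1$, item $n$ at $w$ if $n\ge1$, and item $n+1$ at $\eta$ if $n\le C-2$. All other values are zero.

We have $\omega=-\ln(1-1/\alpha)\le2/\alpha$, and hence $\theta=e^{\alpha(1-\omega)}\ge e^{\alpha-2}\ge2\alpha$. So $\eta$ lies in $[w/\theta,w]$, and the instance is valid. No value exceeds $1$ and all buyers can receive item $0$, so $\opt=C$.

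Let $E$ be the event that $p_k\ge\eta$ for some $k\ge1$. It is independent of $p_0$, and~\eqref{eq:marg} gives $\Pr[E]\le C\ln(2\alpha)/\alpha$. We distinguish four cases.
\begin{enumerate}
\item \emph{$E$ fails and $p_0>1$.} Buyer $0$ takes item $1$. By induction, each later buyer $n$ finds item $n$ sold and takes item $n+1$ if it exists. The welfare is at most $C\eta$.
\item \emph{$E$ fails and $p_0<1-\eta$.} Buyer $0$ takes item $0$. By induction, each later buyer $n$ finds item $n$ in stock. She takes it, because its utility exceeds $w-\eta>1/\alpha\ge\max\{1-p_0,\eta\}$. The welfare is at most $1+Cw$, and this case has probability at most $\omega$.
\item \emph{$E$ fails and $1-\eta\le p_0\le1$.} By~\eqref{eq:psi}, this case has probability at most $-\ln(1-\eta)\le2\eta$. The welfare is at most $C$.
\item \emph{$E$ occurs.} The welfare is at most $Cw$ if $p_0>1$, and at most $C$ otherwise.
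\end{enumerate}
Adding the four contributions,
\[
\ex[\alg]\le C\eta+\omega(1+Cw)+2C\eta+\Pr[E]\,C(w+\omega)\le\frac2\alpha+\frac{7C}{\alpha^2}+\frac{4C^2\ln(2\alpha)}{\alpha^2}\le\frac7\alpha .
\]
The last step uses $C^2\ln(2\alpha)\le\alpha$ and $C\le\sqrt\alpha\le\alpha/7$. Thus $\opt/\ex[\alg]\ge C\alpha/7$.
\done

\section{Proof of Theorem~\ref{thm:sm}}\label{app:sm}

For $\theta<6$ we have $\beta(\theta)\le4.5<(1+\sqrt{\ln4})^2$, so Theorem~\ref{thm:ub} applies. Assume from now on that $\theta\ge6$. Then $(\ln\theta)^2\ge\ln(4\theta)$, that is, $\ln\theta\ge t$.

\paragraph{Weights for the optimum.}
For each buyer $n$, choose a coordinatewise maximal vector $(w_k)_{k\in S_n}$ subject to $w_k\ge L_k$ and $w(R)\le v_n(R)$ for all $R\subseteq S_n$. These constraints are feasible because $S_n$ is supported. By maximality, each $k\in S_n$ lies in a set $R$ with $w(R)=v_n(R)$. By submodularity such sets are closed under union, so $w(S_n)=v_n(S_n)$. The bundles $S_n$ are disjoint. With $S=\bigcup_nS_n$, we therefore have $\opt=w(S)$.

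\paragraph{Critical prices.}
An item priced at $2\theta L_k$ belongs to no utility-maximizing bundle, and the other prices are independent and continuously distributed. So, almost surely, each buyer has a unique best bundle within every set of items.

Fix an item $k$ and all prices other than $p_k$. Call the run with item $k$ removed the \emph{reference run}. In it, let buyer $n$ find the set $Z_n$ in stock, purchase $T_n'$, and obtain utility $u_n'$. Define
\[
\sigma_k=\max_n\ \max_{T\subseteq Z_n}\bigl\{v_n(T\cup\{k\})-p(T)-u_n'\bigr\}.
\]
This number does not depend on $p_k$. Subadditivity gives $\sigma_k\le U_k\le\theta L_k$, so $p_k\ne\sigma_k$ almost surely. Taking $T=T_n'$ gives
\begin{equation}\label{eq:sigma}
\sigma_k\ge v_n(T_n'\cup\{k\})-v_n(T_n')\ge0\qquad\text{for every }n.
\end{equation}
Until $k$ is sold, the actual run coincides with the reference run. If $p_k>\sigma_k$, no buyer in that run wants a bundle containing $k$, so $k$ stays unsold and $T_n=T_n'$ for all $n$. If $p_k<\sigma_k$, then $k$ is sold at the latest to the buyer who attains the maximum in the definition of $\sigma_k$.

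\paragraph{Two lower bounds on welfare.}
Welfare is at least revenue, so almost surely
\begin{equation}\label{eq:rev}
\alg\ge\sum_{k\in S}p_k\,\mathbb{I}\{p_k<\sigma_k\}.
\end{equation}
Next, fix a buyer $n$ and let $R=\{k\in S_n:p_k>\sigma_k,\ w_k>\sigma_k\}$. For each $k\in R$, the actual run is the reference run of $k$. Monotonicity, submodularity and~\eqref{eq:sigma} give
\[
w(R)\le v_n(T_n\cup R)\le v_n(T_n)+\sum_{k\in R}\bigl[v_n(T_n\cup\{k\})-v_n(T_n)\bigr]\le v_n(T_n)+\sigma(R).
\]
Summing over the buyers,
\begin{equation}\label{eq:wel}
\alg\ge\sum_{k\in S}(w_k-\sigma_k)^+\,\mathbb{I}\{p_k>\sigma_k\}.
\end{equation}

\paragraph{Combining the bounds.}
Multiply~\eqref{eq:rev} by $t(t+1)$ and~\eqref{eq:wel} by $t+1$, and add them. For an item $k\in S$, condition on the other prices, and put $x=\sigma_k/L_k\in[0,\theta]$ and $y=w_k/L_k\ge1$. The expected contribution of item $k$ is $L_k$ times
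\[
H=t(t+1)\,\ex\bigl[\xi_k\,\mathbb{I}\{\xi_k<x\}\bigr]+(t+1)\Pr[\xi_k>x]\,(y-x)^+ .
\]
If $x\ge1$, the first term equals $x$ by~\eqref{eq:dens}, and $(t+1)\Pr[\xi_k>x]\ge1$. Hence $H\ge x+(y-x)^+\ge y$.

If $x<1$, the first term equals $(2x-1)^+$, and $(t+1)\Pr[\xi_k>x]\ge1+(\ln\theta)/t\ge2$. Hence $H\ge2x-1+2(y-x)=2y-1\ge y$.

In both cases item $k$ contributes at least $w_k$. Therefore $(t+1)^2\,\ex[\alg]\ge w(S)=\opt$.
\done

\end{document}
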